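# On-line Sampling Below 1/γ₀²: Instance-Optimal Bounds for Selection by Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the best of $n$ simple hypotheses has unknown accuracy $1/2+\gamma_0$. An on-line sampling algorithm draws examples until it can return, with confidence $1-\delta$, a predictor of accuracy at least $1/2+\gamma_0/2$. The known algorithms use about $\ln(n/\delta)/\gamma_0^2$ examples. We show that an algorithm allowed to return a weighted vote can meet the same guarantee up to $n$ times sooner. For independent hypotheses we determine the optimal number of examples for every list of accuracies, up to constant factors, except where $O(\ln(n/\delta))$ examples already suffice. For extremely small advantages an iterated logarithm enters, and the bounds match at almost all scales. A single algorithm, reliable on all distributions, attains these bounds. We also show that for small advantages $k$-wise independence guarantees a saving of order at most $k^2$, and that this is tight.

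## 1. Introduction and Motivation

When a database is too large to be read in full, a learner has to decide from the examples themselves when it has seen enough. Domingo, Gavaldà and Watanabe [DGW98] studied this decision for a class of $n$ very simple hypotheses, such as those combined by voting methods. If the best hypothesis has accuracy $1/2+\gamma_0$, they ask for accuracy $1/2+\gamma_0/2$ with confidence $1-\delta$.

Write $L=\ln(n/\delta)$. Given a lower bound $\gamma\le\gamma_0$, their Batch Selection uses $O(L/\gamma^2)$ examples and their Constrained Selection about $L/(\gamma\gamma_0)$. Their Adaptive Selection needs no $\gamma$, and its stated bound is $O(L/\gamma_0^2)$. Later work on adaptive stopping [DGW02, MSA08, JMNB14] leads to the bound $O((L+\ln\ln(1/\gamma_0))/\gamma_0^2)$. This is optimal in the worst case, the iterated logarithm being necessary by a theorem of Farrell [Far64].

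Any large improvement must therefore depend on the instance. Two observations in [DGW98] suggest where to look. One of their bounds improves when the hypotheses err independently. Also, in their experiments the accuracies of the *other* hypotheses affect one algorithm but not the other two. We ask how much these two features can be worth.

To stop, an algorithm must exclude a hypothesis with more than twice the advantage of its output. After $t$ examples, a hypothesis can go unnoticed only if its advantage is $O(\sqrt{L/t})$. So it is enough to hold some predictor whose advantage is above this noise level. The best hypothesis gets there at $t\approx L/\gamma_0^2$. A vote can get there much earlier, while almost nothing is known about any single accuracy.

We prove the following, where $T$ is an explicit function of the list of accuracies.

- An algorithm, Voting Selection, is reliable on every distribution and has the optimal worst-case complexity. For independent hypotheses it uses $O(T+L)$ examples on average, apart from the iterated logarithm (Theorems 3.1 and 3.2).
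- Unless $T=O(L)$, every reliable algorithm needs $\Omega(T)$ examples. This holds even if it is designed for the given list and may output any predictor (Theorems 3.5 and 3.9).
- An algorithm that returns one of the hypotheses cannot make such savings (Corollary 3.8).
- Pairwise independence, the form assumed in [DGW98], guarantees no saving beyond a constant factor. For $k$-wise independence and small advantages, the largest guaranteed saving is of order $k^2$ (Theorem 3.10).

For instance, with the evenly spread accuracies used in the experiments of [DGW98] and $L\le n$, we get $T\asymp\sqrt{L/n}/\gamma_0^2$. Here a larger class needs *fewer* examples.

It is classical that a vote can beat its best member; see [FMS04] for a learning-theoretic account. The closest earlier work concerns samples of fixed size. Berend and Kontorovich [BK13] show that an empirically weighted vote of independent experts can be consistent with very few examples. They note that in this regime their bound cannot be evaluated by the learner. Donoho and Jin [DJ08] and Ingster, Pouet and Tsybakov [IPT09] study asymptotic classification with rare, weak features of one common strength, and we take thresholded weights from them.

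The expression inside $T$ has the form of the sparse detection rates in [Bar02, LGS21]. Optimality up to relabeling is the standard used for best-arm identification [CL16, AKL26], where a single arm is returned. Polynomial duality for limited independence is used as in [BGP12]. What we add is the link between these tools and the stopping problem, with matching non-asymptotic bounds for arbitrary accuracies.

Section 2 fixes notation. Section 3 contains the algorithm and the lower bounds, and Section 4 compares the resulting sample sizes.

## 2. Preliminaries

Let $H=\{h_1,\dots,h_n\}$ be a set of $n\ge2$ hypotheses with values $\pm1$. Examples $(x,y)$ are drawn independently from an unknown distribution. We fix $0<\delta\le1/100$, so $L\ge\ln200$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

A *predictor* is a function $f$ with values in $[-1,1]$. It predicts $+1$ with probability $(1+f(x))/2$. Its *edge* is $\mathrm{edge}(f)=\mathbb E[yf(x)]$, so its accuracy is $(1+\mathrm{edge}(f))/2$. The vector $\mu$ with $\mu_i=\mathrm{edge}(h_i)$ is the *profile*. Thus $\max_i\mu_i=2\gamma_0$. We put $M=\max_i|\mu_i|$ and assume $M>0$.

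A predictor is *good* if its edge is at least $\frac12\max_i\mu_i$, and *bad* otherwise. An algorithm is *reliable* on a family of distributions if, on each member with $\gamma_0>0$, it stops with a bad predictor with probability at most $\delta$. The number of examples it draws is $\tau$.

The *success pattern* of an example is $s=(yh_i(x))_{i\le n}$. We call the hypotheses independent, or $k$-wise independent, if the coordinates of $s$ are. Let $Q_\mu$ be the product distribution on $\{\pm1\}^n$ with mean $\mu$, and let $U=Q_0$.

We use two known inequalities.

**Theorem 2.1 (Hoeffding bound).** If $X_i\in[-1,1]$ are independent, $\|w\|=1$ and $u\ge0$, then $\Pr\{\sum_iw_i(X_i-\mathbb EX_i)\ge u\}\le e^{-u^2/2}$.

**Theorem 2.2 (Carlen, Lieb and Loss [CLL05]).** For a uniformly random permutation $\pi$ of $\{1,\dots,n\}$ and nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\Big(\frac1n\sum_jf_i(j)^2\Big)^{1/2}.$$

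Our bounds are stated through the following function. Order the entries so that $|\mu_{(1)}|\ge\dots\ge|\mu_{(n)}|$. For $\lambda\ge L$, define
$$g_\lambda(j)=\lambda+j\ln\Big(1+\frac{\sqrt{n\lambda}}j\Big),\qquad
T(\mu,\lambda)=\min\left\{\frac{n\lambda}{(\sum_i\mu_i)^2},\ \min_{1\le j\le n}\frac{g_\lambda(j)}{\mu_{(1)}^2+\dots+\mu_{(j)}^2}\right\}.$$
The first term is infinite if $\sum_i\mu_i=0$.

The function $g_\lambda(j)$ increases with $j$. It is also increasing and concave in $\lambda$ and vanishes at $\lambda=0$. Hence $T(\mu,\lambda)$ is nondecreasing in $\lambda$, while $T(\mu,\lambda)/\lambda$ is nonincreasing. Since $n\le e^\lambda/100$, we have $g_\lambda(1)\le2\lambda$, and therefore
$$\lambda/\|\mu\|^2\le T(\mu,\lambda)\le2\lambda/M^2.\tag{1}$$

## 3. On-line Voting and Its Analysis

### 3.1 Voting Selection Algorithm

Let $Z$ be a standard normal variable and $\phi(u)=\mathbb E\,\mathrm{sgn}(u+2Z)$. For a weight vector $w\ne0$, define
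$$V_w(x)=\phi\Big(\sum_iw_ih_i(x)/\|w\|\Big),$$
and put $V_0=0$. This is a weighted majority vote with a random threshold. Write $\mathbf 1$ for the all-ones vector.

> **VS**$(\delta)$
>
> **for** $r=1,2,\dots$ **do**
> 1. $m\leftarrow2^r$; $\ \lambda_r\leftarrow\ln(24nr^2/\delta)$; $\ \epsilon\leftarrow\sqrt{2\lambda_r/m}$.
> 2. Draw $m$ examples. Let $Y$ be the sum of their success patterns divided by $\sqrt m$.
> 3. For each $\theta\ge0$ with $\theta^2\in\{0,1,\dots,\lceil4\ln n\rceil\}$, set $w^\theta_i\leftarrow\mathrm{sgn}(Y_i)(|Y_i|-\theta)_+$.
> 4. Let $\mathcal G$ consist of all $\pm h_i$, all $V_{w^\theta}$, and $\pm V_{\mathbf 1}$.
> 5. Draw $m$ new examples. Let $f\in\mathcal G$ have the largest empirical edge on them.
> 6. If this empirical edge is at least $3\epsilon$, output $f$ and stop.

**Remark.** The work per example is $O(n\ln n)$. We have $|\mathcal G|\le5n$, but the analysis allows $|\mathcal G|\le6n$. The spare room is used in Section 3.3.

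Reliability requires no assumption on the distribution.

**Theorem 3.1.** VS is reliable on all distributions.

*Proof.* Given $\mathcal G$, the probability that some empirical edge in round $r$ is off by more than $\epsilon$ is at most $12ne^{-\lambda_r}=\delta/(2r^2)$. These bounds sum to less than $\delta$. Suppose that no such deviation occurs and that $f$ is output with empirical edge $\hat e\ge3\epsilon$. Since $H\subseteq\mathcal G$,
$$\mathrm{edge}(f)\ge\hat e-\epsilon\ge(\hat e+\epsilon)/2\ge\max_i\mu_i/2.\qquad\square$$

We turn to the number of examples. Put
$$\lambda_*=L+\ln\ln(3/M).$$
Note that $\lambda_*\le3L$ whenever $M\ge e^{-n/\delta}$.

**Theorem 3.2.** On every distribution, VS has $\mathbb E\tau=O(\lambda_*/M^2)$. If the hypotheses are $k$-wise independent with $k\ge\min\{n,\,2+\log_2(1/M)\}$, and in particular if they are independent, then
$$\mathbb E\tau=O\big(T(\mu,\lambda_*)+\lambda_*\big).$$

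*Proof.* If some member of $\mathcal G$ has edge at least $4\epsilon$, the round stops with probability at least $1-\delta/2$. This is the case when $M\ge4\epsilon$, that is, when $m\ge32\lambda_r/M^2$.

Now assume the independence condition and $M<4\epsilon$. Suppose that $m\ge R\,(T(\mu,\lambda_r)+\lambda_r)$ for a large constant $R$. By Lemma 3.3 below, with probability at least $0.9$ one of the weight vectors satisfies
$$a:=\langle w,\mu\rangle/\|w\|\ge\epsilon\sqrt{R/2}\,/27.$$
Also $1\ge\epsilon\sqrt{R/2}$. So $\min\{a,1\}\ge132\epsilon$ if $R$ is large, and Lemma 3.4 gives $\mathrm{edge}(V_w)\ge12\epsilon-2M\ge4\epsilon$.

Let $S(\lambda)=\lambda/M^2$ for the first claim and $S(\lambda)=T(\mu,\lambda)+\lambda$ for the second. We have shown that round $r$, if reached, stops with probability at least $3/4$ whenever $2^r\ge CS(\lambda_r)$.

Write $2^r=\rho S(\lambda_*)$ with $\rho\ge3$. Since $S(\lambda_*)\le3\lambda_*/M^2$, we have $\ln r=O(\lambda_*+\ln\rho)$, and so $\lambda_r=O(\lambda_*\ln\rho)$. The monotonicity of $S(\lambda)$ and of $S(\lambda)/\lambda$ gives $S(\lambda_r)=O(S(\lambda_*)\ln\rho)$. Hence $2^r\ge CS(\lambda_r)$ once $\rho$ exceeds an absolute constant. From then on the cost of a round doubles, while the probability of reaching it falls by a factor of at least four. Thus $\mathbb E\tau=O(S(\lambda_*))$. $\square$

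**Lemma 3.3.** Let the hypotheses be pairwise independent. Let $\lambda\ge L$ and $m\ge R\,T(\mu,\lambda)$, where $R$ exceeds a suitable absolute constant. With probability at least $0.9$, some nonzero $w$ among $\pm\mathbf 1$ and the $w^\theta$ satisfies
$$\langle w,\mu\rangle/\|w\|\ge\sqrt{R\lambda/m}\,/27.$$

*Proof.* Put $z=\sqrt m\,\mu$. If the first term attains the minimum in $T$, then $|\sum_iz_i|/\sqrt n\ge\sqrt{R\lambda}$, and one of $\pm\mathbf 1$ works. Otherwise there is a $j$ with $\sum_{i\le j}z_{(i)}^2\ge Rg$, where $g=g_\lambda(j)$.

Let $A=\sqrt{n\lambda}$. If $\lambda\ge n$ or $j\ge A$, take $\theta=0$. Otherwise take $\theta^2=\lceil4\ln(A/j)\rceil$, which is available because $A<n$. From $g\ge\lambda$, $g\ge j\ln(A/j)$ and $g\ge\min\{j,A\}\ln2$, we get in each case
$$\theta^2\le4\lambda,\qquad j\theta^2\le6g,\qquad ne^{-\theta^2/2}\le3g^2/\lambda.\tag{2}$$

Write $w=w^\theta$ and $N_i=(|Y_i-z_i|-\theta)_+^2$. Integrating the Hoeffding bound gives $\mathbb EN_i\le4e^{-\theta^2/2}$, so
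$$B:=\sum_i\mathbb EN_i\le12g^2/\lambda.$$
Moreover, $w_i^2=w_iY_i-\theta|w_i|\le z_iw_i+|w_i|\sqrt{N_i}$, which implies
$$w_i^2\le2z_iw_i+N_i.\tag{3}$$

Let $v_i=z_i\mathbb Ew_i$ and $W=\sum_iv_i$. The weight $w_i$ is an odd nondecreasing function of $Y_i$. The law of $Y_i$ is symmetric at $\mu_i=0$ and increases stochastically with $\mu_i$. Hence $v_i\ge0$. If $|z_i|\ge2\theta$, then $|w_i-Y_i|\le\theta$ gives $v_i\ge z_i^2/2$. Therefore
$$W\ge(Rg-4j\theta^2)/2\ge Rg/4.$$

Next we bound the variance. If $|z_i|\ge2\theta$, then $\mathrm{Var}(z_iw_i)\le z_i^2\le2v_i$, because $w_i$ is a 1-Lipschitz function of $Y_i$ and $\mathrm{Var}\,Y_i\le1$. Otherwise (3) gives $\mathrm{Var}(z_iw_i)\le4\theta^2(2v_i+\mathbb EN_i)$. Pairwise independence and (2) now yield
$$\mathrm{Var}\langle z,w\rangle\le(2+8\theta^2)W+4\theta^2B\le33gW+192g^2=O(W^2/R).$$

By Chebyshev's inequality, $\langle z,w\rangle\ge W/2$ with probability at least $0.95$. By (3) and Markov's inequality, $\|w\|^2\le20(2W+B)$ with probability at least $0.95$. When both hold,
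$$\frac{\|w\|^2}{\langle z,w\rangle^2}\le80\Big(\frac8{R\lambda}+\frac{192}{R^2\lambda}\Big)\le\frac{27^2}{R\lambda}.\qquad\square$$

The edges involved may be far smaller than the error term of the central limit theorem. The next lemma therefore compares the vote with a symmetric sum, at a cost proportional to $M$.

**Lemma 3.4.** Under the independence condition of Theorem 3.2, if $\|w\|=1$ and $a=\langle w,\mu\rangle\ge0$, then
$$\mathrm{edge}(V_w)\ge\min\{a,1\}/11-2M.$$

*Proof.* Since $\phi$ is odd, $\mathrm{edge}(V_w)=\mathbb E\phi(X)$ with $X=\langle w,s\rangle$. The formula $\phi'(u)=\frac1\pi\int e^{i\omega u-2\omega^2}d\omega$ gives
$$\sup|\phi^{(l)}|\le2^{-l/2}\Gamma(l/2)/\pi\qquad(l\ge1).\tag{4}$$

We first reduce to full independence. If $k<n$, let $l=2p$ be the even number among $k-1,k$, so that $2^{-l}\le M/2$. Expand $\phi$ around $a$ to degree $l-1$. The first $l$ moments of $X$ are the same as under $Q_\mu$, where the Hoeffding bound gives $\mathbb E(X-a)^l\le l\,2^{l/2}\Gamma(l/2)$. So passing to $Q_\mu$ changes $\mathbb E\phi(X)$ by at most
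$$\frac{2l\,\Gamma(l/2)^2}{\pi\,l!}=\frac4{\pi p\binom{2p}p}\le\frac8\pi2^{-l}\le1.3M.$$

Now replace each $s_i$ in turn by $\sigma_i+\mu_i$, where the $\sigma_i$ are independent fair signs. With the other coordinates fixed, let $\psi$ denote $\phi(X)$ as a function of the $i$th. Then
$$\mathbb E\psi(s_i)=\mathbb E\psi(\sigma_i)+\frac{\mu_i}2\int_{-1}^1\psi'.$$
On the other hand, up to an error of $\mu_i^2\sup|\psi''|/2$,
$$\mathbb E\psi(\sigma_i+\mu_i)=\mathbb E\psi(\sigma_i)+\frac{\mu_i}2\big(\psi'(1)+\psi'(-1)\big).$$
By the error bound for the trapezoid rule and (4), the two expectations differ by at most
$$|\mu_i|\sup|\psi'''|/3+\mu_i^2\sup|\psi''|/2\le0.2Mw_i^2.$$
The total change is thus at most $0.2M$.

Finally, $X_0=\langle w,\sigma\rangle$ is symmetric and $\Pr\{|X_0|\le2\}\ge3/4$. Hence
$$\mathbb E\phi(X_0+a)=\tfrac12\mathbb E[\phi(X_0+a)-\phi(X_0-a)]\ge\tfrac34\phi'(3)\min\{a,1\}\ge\min\{a,1\}/11.\qquad\square$$

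### 3.2 Lower Bounds

The lower bounds concern the class $h_i(x)=x_i$ on $\{\pm1\}^n$. They carry over to any class that realizes all $2^n$ sign patterns. We identify a distribution $P$ on $\{\pm1\}^n$ with the source of examples in which $s\sim P$, the label $y$ is an independent fair sign, and $x=ys$. Then
$$\mathrm{edge}_P(f)=\mathbb E_Pf^\circ(s),\qquad\text{where } f^\circ(s)=(f(s)-f(-s))/2.$$

Let $\Pr_{[\mu]}$ denote probability when a permutation $\pi$ is chosen uniformly and examples come from $Q_{\pi\mu}$. An algorithm may thus be tailored to the list of accuracies, but it does not know which hypothesis has which.

**Theorem 3.5.** There are absolute constants $c,C$ such that every algorithm reliable on independent hypotheses satisfies
$$\Pr\nolimits_{[\mu]}\{\tau>c\,T(\mu,L)\}\ge1/2$$
for every profile $\mu$ with $T(\mu,L)\ge CL$.

*Proof.* Lemma 3.6 below shows that an algorithm which stops early must output a predictor of large edge. Such a predictor would distinguish the source from pure noise with more confidence than Lemma 3.7 allows.

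Put $T=T(\mu,L)$ and $a=\sqrt{12000L/T}$. By (1) we have $a\ge M$, and $a\le1/100$ if $C$ is large. With $c_0$ from Lemma 3.6, let
$$t=\lfloor c_0L/a^2\rfloor,\qquad t'=\lceil8L/a^2\rceil.$$
Then $t+t'\le T/1200$.

Suppose that $\Pr_{[\mu]}\{\tau\le t\}>1/2$. By Lemma 3.6, with probability at least $1/4$ the algorithm stops within $t$ steps and its output $f$ has edge greater than $a$.

Let $B$ be the event that $\tau\le t$ and that $f$ has empirical edge at least $a/2$ on examples $t+1,\dots,t+t'$. The Hoeffding bound gives $\Pr_{[\mu]}(B)\ge(1-e^{-L})/4\ge1/5$. Under $U$ every predictor has edge zero, so $\Pr_U(B)\le e^{-L}$. Lemma 3.7 now gives
$$1/25\le e^{-3L/4}\le200^{-3/4},$$
which is false. The theorem follows with $c=c_0/12000$. $\square$

We state the first lemma in a form that also serves in Section 3.3.

**Lemma 3.6.** Let $c_0=1/22000$, and consider an algorithm reliable on $k$-wise independent hypotheses. Let $P$ be $k$-wise independent with profile $\mu$, and suppose that $P\ge Q_\mu/2$ pointwise. If $M\le a\le1/100$ and $t\le c_0L/a^2$ is an integer, then the output $f$ satisfies
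$$\Pr\nolimits_P\{\tau\le t\text{ and }\mathrm{edge}_P(f)\le a\}<1/4.$$

*Proof.* Call this event $E$ and suppose that $\Pr_P(E)\ge1/4$. Put $b=5a$, $Q=Q_\mu$ and $\chi_i=s_i/(1+\mu_is_i)$. Under $Q$ the $\chi_i$ are independent and centered, with $\mathbb E|\chi_i|=1$ and $\mathbb E\chi_i^2\le1.01$.

For a vector $v$ with at most two nonzero entries, each equal to $\pm b$, define
$$P_v=P+Q_{\mu+v}-Q.$$
Since $Q_{\mu+v}/Q=\prod_i(1+v_i\chi_i)$ and $Q\le2P$, we have $|P_v/P-1|\le5b\le1/4$. So $P_v$ is a probability distribution. It is $k$-wise independent with profile $\mu+v$.

If $v$ has an entry $+b$, the best edge under $P_v$ is at least $4a$, so any predictor of edge below $2a$ is bad. With $\beta_i=\mathbb E_Q[f^\circ\chi_i]$, we have on $E$
$$\mathrm{edge}_{P_v}(f)\le a+\langle v,\beta\rangle+b^2.\tag{5}$$
Here $b^2\le a/4$, and this term is absent if $v$ has only one nonzero entry.

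*Dependence on $\delta$.* By (5), on $E$ the output is bad for at least one of $v=\pm b(e_1-e_2)$. So for one such $v$, the event $B=\{\tau\le t,\ f\text{ is bad for }P_v\}$ has $\Pr_P(B)\ge1/8$ and $\Pr_{P_v}(B)\le\delta$. Using $1/(1+u)\le1-u+\frac43u^2$ for $|u|\le1/4$, we get $\mathbb E_P[P/P_v]\le1+34b^2$. The Cauchy–Schwarz inequality gives $1/64\le\delta(1+34b^2)^t$, and so
$$34b^2t\ge\ln(1/(64\delta)).\tag{6}$$

*Dependence on $n$.* Let $\ell_i$ be the likelihood ratio of $t$ examples under $P_{be_i}$ against $P$. Then
$$\mathbb E_P\ell_i\ell_j=(1+K_{ij})^t,\qquad K_{ij}=b^2\,\mathbb E_Q[\chi_i\chi_j\,Q/P].$$
In the semidefinite order, $0\preceq K\preceq3b^2I$. By the Schur product theorem, entrywise integer powers preserve this order on positive semidefinite matrices. Hence
$$(\mathbb E_P\ell_i\ell_j)_{ij}\preceq\mathbf 1\mathbf 1^{\mathsf T}+(e^{3b^2t}-1)I.$$
Put $\eta^2=e^{3b^2t}/n$. It follows that $\mathbb E_P|\frac1n\sum_i\ell_i-1|\le\eta$ and $\mathbb E_P\|\ell\|\le n\eta$.

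By (5), on $E$ the output is bad for $P_{be_i}$ unless $\beta_i\ge1/5$. Bessel's inequality gives $\|\beta\|^2\le1.01$, so there are at most 25 such exceptions. Their ratios $\ell_i$ sum to at most $5\|\ell\|$. Averaging the reliability guarantee over $i$, we obtain
$$\delta\ge\frac1n\mathbb E_P\Big[1_E\Big(\sum_i\ell_i-5\|\ell\|\Big)\Big]\ge\frac14-6\eta.$$
Thus $\eta\ge1/25$, that is,
$$3b^2t\ge\ln(n/625).\tag{7}$$

Since $\delta\le1/100$, we have $\ln40000\le24\ln(1/(64\delta))$. So (6) and (7) give $L\le853b^2t<22000a^2t$, a contradiction. $\square$

**Lemma 3.7.** Let $\lambda\ge L$ and $t\le T(\mu,\lambda)/1200$. Every event $B$ determined by $t$ examples and the algorithm's coins satisfies
$$\Pr\nolimits_{[\mu]}(B)^2\le e^{\lambda/4}\Pr\nolimits_U(B).$$

*Proof.* Under $U$, the second moment of the likelihood ratio is
$$\mathbb E_\pi\prod_i(1+\mu_i\mu_{\pi(i)})^t\le e^{F(\sqrt t\mu)},\qquad\text{where } F(z)=\ln\mathbb E_\pi e^{\langle z,\pi z\rangle}.$$
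By Cauchy–Schwarz, it suffices to prove $F(\sqrt t\mu)\le\lambda/4$.

The kernel $\kappa(u,v)=\mathbb E_\pi e^{\langle u,\pi v\rangle}=\mathbb E_{\pi,\pi'}e^{\langle\pi'u,\pi v\rangle}$ is positive semidefinite, so $\kappa(u,v)^2\le\kappa(u,u)\kappa(v,v)$. Together with Hölder's inequality for four factors, this gives
$$F((u+v)/2)\le(F(u)+F(v))/2.\tag{8}$$

Write $T=T(\mu,\lambda)$, $g=g_\lambda$ and $A=\sqrt{n\lambda}$. Let $z=\sqrt{T/8}\,\mu$, sorted by decreasing absolute value. By the definition of $T$,
$$\Big(\sum_iz_i\Big)^2\le A^2/8,\qquad\sum_{i\le j}z_i^2\le g(j)/8\quad\text{for all }j.$$
Split $z=u+v$, where $u$ keeps the initial coordinates $j$ with $g(j)\le2\lambda$. Then $F(u)\le\|u\|^2\le\lambda/4$.

On the remaining coordinates, $g(j)\le2j\ln(1+A/j)$. Therefore
$$v_j^2\le\tfrac14\ln(1+A/j),\qquad\|v\|^2\le A/4,\qquad\Big|\sum_jv_j\Big|\le A/\sqrt8+\sqrt n\,\|u\|\le A.$$
Treating $j\le A$ and $j>A$ separately, we get
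$$\sum_jv_j^2e^{v_j^2}\le\sum_{j\le A}\sqrt{2A/j}+2^{1/4}A/4\le4A.$$
Now apply Theorem 2.2, and then the inequalities $\ln\xi\le\xi-1$ and $e^\xi-1\le\xi+\xi^2e^{|\xi|}/2$:
$$F(v)\le\frac1{2n}\sum_{i,j}(e^{2v_iv_j}-1)\le\frac1n\Big(\sum_jv_j\Big)^2+\frac1n\Big(\sum_jv_j^2e^{v_j^2}\Big)^2\le17\lambda.$$
By (8), $F(\sqrt{T/32}\,\mu)\le9\lambda$. Jensen's inequality then gives $F(\sqrt t\mu)\le(32t/T)\cdot9\lambda\le\lambda/4$. $\square$

For algorithms that select a hypothesis, Lemma 3.6 gives a much larger bound.

**Corollary 3.8.** Consider an algorithm, reliable on independent hypotheses, whose output is always one of the $\pm h_i$ or a convex combination of them. On every $Q_\mu$ with $M\le1/100$, it has $\tau>c_0L/M^2$ with probability at least $3/4$.

*Proof.* Its output has edge at most $M$. Apply Lemma 3.6 with $a=M$. $\square$

**Remark.** Lemma 3.6 uses reliability only on distributions whose best edge exceeds that of $P$. So Theorem 3.5 and Corollary 3.8 also hold for algorithms that are given a lower bound $\gamma\le\gamma_0$.

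It remains to account for the difference between $L$ and $\lambda_*$. Following the idea behind Farrell's bound, we compare many scales with a single run on pure noise.

**Theorem 3.9.** Fix an algorithm reliable on independent hypotheses and a vector $u$ with $\max_i|u_i|=1$. Let $\mu^l=2^{-l}u$ and $L_l=L+\ln l$. For all but $o(J)$ of the integers $l\le J$,
$$\Pr\nolimits_{[\mu^l]}\{\tau>c\,T(\mu^l,L_l)\}\ge1/4.$$

For the profile $\mu^l$ we have $|\lambda_*-L_l|\le1$. So Theorem 3.2 is tight at almost all scales of every profile.

*Proof.* Take $c$ from Theorem 3.5, which applies to all but finitely many $l$. If such an $l\le J$ violates the claim, then the event
$$B_l=\{c\,T(\mu^l,L)<\tau\le c\,T(\mu^l,L_l)\}$$
has $\Pr_{[\mu^l]}(B_l)\ge1/4$. By Lemma 3.7, $\Pr_U(B_l)\ge e^{-L/4}J^{-1/4}/16$.

On $B_l$, the ratio $\tau/(c\,T(u,L))$ lies in $(4^l,\,4^l(1+\ln J)]$. Thus at most $1+\log_4(1+\ln J)$ of the events $B_l$ occur together. The number of these violations is therefore at most
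$$16e^{L/4}J^{1/4}\big(1+\log_4(1+\ln J)\big)=o(J).\qquad\square$$

**Remark.** With (1), this shows that the two guarantees stated for Adaptive Selection in [DGW98] cannot both hold for arbitrarily small $\gamma_0$, as Farrell's theorem already suggests. The reliability proof there applies a bound for a fixed time after conditioning on stopping at that time.

### 3.3 Limited Independence

Theorem 3.2 needs only about $\log_2(1/M)$-wise independence. With much less independence, most of the saving can disappear.

**Theorem 3.10.** Let $1\le k\le\sqrt n$.

(a) For every profile $\mu$ with $M\le1/(100k(n+1)^k)$, there is a $k$-wise independent $P$ with profile $\mu$ and the following property. Every algorithm reliable on $k$-wise independent hypotheses has $\Pr_P\{\tau>cL/(kM)^2\}\ge3/4$.

(b) VS, with at most $n$ fixed predictors added to $\mathcal G$, has $\mathbb E\tau=O(\lambda_*/(kM)^2)$ on every $k$-wise independent distribution with $\mu_1=\dots=\mu_n=M\le1/k$.

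*Proof.* (a) We construct a distribution under which every predictor has edge at most $2kM$.

By Bernstein's inequality, a polynomial $p$ of degree at most $k$ that is bounded by 1 on $[-1,1]$ satisfies $|p'(z)|\le k/\sqrt{1-z^2}$. Hence $|p(M)-p(0)|\le2kM$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $2kM$, such that
$$\int p\,d\nu=p(M)-p(0)\qquad\text{whenever }\deg p\le k.$$

Let $R_z=Q_{z\mu/M}$, and put
$$P_1=\int(R_z+R_{-z})\,d|\nu|(z),\qquad P_2=\int R_z\,d\nu(z).$$
Then $P_1+P_2\ge0$. Write $s_I=\prod_{i\in I}s_i$, and define
$$q(s)=\sum_{|I|\le k}\Big(\sum_{s'}P_1(s')s'_I\Big)s_I,\qquad P=(1-q)U+P_1+P_2.$$
We have $|q|\le4kM(n+1)^k\le1/4$ and $Q_\mu\le e^{nM}U\le\frac32U$. Therefore $P\ge\frac34U\ge Q_\mu/2$.

For $|I|\le k$, the contributions of $-qU$ and $P_1$ to $\sum_sP(s)s_I$ cancel. By the choice of $\nu$, those of $U$ and $P_2$ add up to $\prod_{i\in I}\mu_i$. So $P$ is a $k$-wise independent probability distribution with profile $\mu$.

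The measure $(1-q)U+P_1$ is invariant under $s\mapsto-s$. Hence every predictor has
$$\mathrm{edge}_P(f)=\sum_sP_2(s)f^\circ(s)\le2kM.$$
Lemma 3.6 with $a=2kM$ proves (a).

(b) We use a truncated Riesz product. Let $\alpha=1/(6k)$, and let $e_j$ now denote the $j$th elementary symmetric polynomial. For each $k\le\sqrt n$, add to $\mathcal G$ the function
$$f_k(x)=\frac12\sum_{j\le k,\ j\text{ odd}}(-1)^{(j-1)/2}\alpha^j\,e_j(h_1(x),\dots,h_{k^2}(x)).$$
Without the restriction $j\le k$, the sum is $\mathrm{Im}\prod_{l\le k^2}(1+i\alpha h_l(x))$, whose absolute value is at most $e^{1/72}$. The omitted terms contribute at most
$$\sum_{j>k}(k/6)^j/j!\le\sum_{j\ge2}(e/6)^j<1/2.$$
So $|f_k|\le1$.

The polynomial $f_k$ is odd and has degree at most $k$. Its edge is therefore obtained by replacing $e_j$ with $\binom{k^2}jM^j$. With $z=kM/6$, this gives
$$\mathrm{edge}(f_k)\ge\tfrac12\big(z-(\sinh z-z)\big)\ge kM/24.$$
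The proof of Theorem 3.2 now applies with $S(\lambda)=\lambda/(kM)^2$. $\square$

## 4. Comparison of the Bounds

We collect the optimal numbers of examples for independent hypotheses, with $e^{-n/\delta}\le M\le1/100$.

- **Returning a hypothesis or its negation.** Bound: $\Theta(L/M^2)$ on every profile. The upper bound is VS with the votes removed from $\mathcal G$.
- **Returning any predictor.** Bound: $\Theta(T(\mu,L))$, attained by VS. Condition: $T(\mu,L)\ge CL$. Otherwise $O(L)$ examples suffice.

**1. The Effect of the Profile.** Assume $L\le n$ and $M=O(\gamma_0)$, so that selection costs $\Theta(L/\gamma_0^2)$ in every row below. The entries follow from the definition of $T$, since $g_L(j)/j$ decreases with $j$.

| Accuracies | Order of $T(\mu,L)$ |
|---|---|
| One at $1/2+\gamma_0$, the rest at $1/2$ | $L/\gamma_0^2$ |
| $K/2$ at each of $1/2\pm\gamma_0$, the rest at $1/2$ | $\big(L/K+\ln(1+\sqrt{nL}/K)\big)/\gamma_0^2$ |
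| Evenly spread over $[1/2-\gamma_0,\,1/2+\gamma_0]$ | $\sqrt{L/n}\,/\gamma_0^2$ |
| Average at distance $\Omega(\gamma_0)$ from $1/2$ | $L/(n\gamma_0^2)$ |

**2. Symmetric and Biased Profiles.** The experiments of [DGW98] indicate that negatively biased accuracies speed up Constrained Selection. By Corollary 3.8, when $M=O(\gamma_0)$ no reliable selection algorithm gains more than a constant factor in this way. With voting, a bias of order $\gamma_0$ in either direction saves a factor of order $n$, and the symmetric profile saves a factor of order $\sqrt{nL}$. By (1), no profile saves more than order $n$.

**3. What Remains Open.** The constants have not been optimized, and we make no claim of a practical gain for small classes. We have not determined the optimal number of examples in the range where $O(L)$ already suffice. Under $k$-wise independence with small $k$, Theorem 3.10 is tight for equal accuracies, but the optimal number for a general profile is open.
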